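# Meta-VBO Revisited: A Short Proof of the Regret Bound by Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-VBO optimizes the *value-at-risk* (VaR) or *conditional VaR* (CVaR) of a blackbox function with the help of prior tasks. Its main guarantee is a cumulative regret bound for arbitrary queries from a *versatile query set*. The existing proof imports a self-normalized concentration theorem for *Gaussian processes* (GPs) and a separate information gain lemma. This paper gives a self-contained proof in which one Gram–Schmidt orthogonalization and one scalar likelihood ratio replace both. We recover the original constant and admit narrower confidence intervals. We also show that the confidence parameter printed in the original theorem is too small when the noise is small, to the extent that the regret bound can fail. Our theorem covers the printed parameter for noise variance at least 1, and a corrected parameter for every noise variance.

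## 1 Introduction

*Bayesian optimization* (BO) of risk measures seeks a decision that performs well under unfavorable realizations of a random environment (Cakmak et al., 2020; Nguyen et al., 2021a;b). Nguyen et al. (2024) introduced meta-VBO to exploit prior tasks in this problem. Their main result, Theorem 3.2, bounds the regret of every strategy that queries inside a *versatile query set* (V-set). Prior tasks may therefore rank the inputs in this set arbitrarily without breaking the guarantee.

The part of their proof that concerns the V-set is brief. Most of the work lies in two imported results. **First**, the confidence bound of Chowdhury and Gopalan (2017) rests on a self-normalized inequality, obtained by mixing over both a GP and a random sequence. **Second**, the information gain lemma of Srinivas et al. (2010) controls the sum of the posterior variances.

We know of no other proof of the meta-VBO theorem, but one can be assembled from other proofs of the confidence bound. Abbasi-Yadkori (2012) and Whitehouse et al. (2023) use the method of mixtures in a Hilbert space. Flynn and Reeb (2025) combine a Gaussian mixture with Lagrangian duality. Maran and Szepesvári (2026, Lemma C.2) verify a supermartingale directly, using a rank-one inverse update, a determinant identity and an auxiliary Gaussian integral. This controls the noise in an operator-weighted norm, from which the posterior error must then be recovered.

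In this paper, we regard the function and the noise together as a single vector, and each observation as an inner product with it. After orthogonalizing the observations, Bessel's inequality bounds the posterior error, and the Gram determinant gives the information gain (Sec. 3.1). The random term left in Bessel's inequality is the exponent of a likelihood ratio, which is a martingale because densities integrate to one (Sec. 3.2). The regret bound follows in Sec. 3.3. The proof needs no mixture integral, covariance operator, inverse update, duality, or separate estimates of bias and noise.

The tools have a long history. The projection bound goes back to Golomb and Weinberger (1959), with noisy versions in Lahr et al. (2025). Viewing regression as interpolation with an augmented kernel is standard (Kanagawa et al., 2025), as is orthogonalizing observations into innovations (Kailath, 1968). Our weighted sum of prediction errors and the determinant formula appear in Zhdanov and Kalnishkan (2011). Likelihood ratio confidence sequences are classical (Robbins, 1970) and were used for kernel models by Neiswanger and Ramdas (2021) and Emmenegger et al. (2023). The closest work is Flynn and Reeb (2025), who already obtain our confidence radius. The handling of the V-set and the risk measures condenses that of Nguyen et al. (2021a;b; 2024). Our contribution is the short derivation, together with the correction of the statement.

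## 2 Preliminary

### 2.1 BO of Risk Measures

Let $f:\mathcal X\times\mathcal Z\to\mathbb R$ be unknown, and let $\mathbf Z$ have a known distribution on $\mathcal Z$. For a function $g$ and a risk level $\alpha\in(0,1)$, VaR and CVaR are
$$
v_g(\mathbf x;\alpha)\triangleq\inf\{\omega: P(g(\mathbf x,\mathbf Z)\le\omega)\ge\alpha\},\qquad
c_g(\mathbf x;\alpha)\triangleq\frac1\alpha\int_0^\alpha v_g(\mathbf x;\alpha')\,\mathrm d\alpha' .
$$
We write $\rho_g(\mathbf x)$ for either one. From the definitions, $\rho_g$ is nondecreasing in $g$ and lies between $\inf g$ and $\sup g$. With $\mathbf x_*$ a maximizer of $\rho_f$, the regrets are $r_t\triangleq\rho_f(\mathbf x_*)-\rho_f(\mathbf x_t)$ and $R_T\triangleq\sum_{t\le T}r_t$.

At iteration $t$ we query $q_t=(\mathbf x_t,\mathbf z_t)$ and observe $y_t=f(q_t)+\epsilon_t$. Let $\mathcal F_t$ be the history up to and including the choice of $q_t$. It contains the prior tasks and any randomization used so far. Given $\mathcal F_t$, the noise $\epsilon_t$ has distribution $\mathcal N(0,\sigma_n^2)$, with $\sigma_n>0$.

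The GP model has a constant prior mean $\mu_0$ and a squared exponential kernel $k$. We use only that $k$ is a kernel with $k\ge0$ and $k(q,q)=\sigma_s^2>0$. We assume $\|f-\mu_0\|_k\le B$ in its reproducing kernel Hilbert space $\mathcal H_k$. Write $\mathbf K_t=(k(q_i,q_j))_{i,j<t}$ and $\mathbf k_t(q)=(k(q_i,q))_{i<t}$. For a regularizer $\nu>0$, the posterior is
$$
\begin{aligned}
\mu_t(q)&\triangleq\mu_0+\mathbf k_t(q)^\top(\mathbf K_t+\nu\mathbf I)^{-1}(y_i-\mu_0)_{i<t},\\
\sigma_t^2(q)&\triangleq\sigma_s^2-\mathbf k_t(q)^\top(\mathbf K_t+\nu\mathbf I)^{-1}\mathbf k_t(q).
\end{aligned}\tag{1}
$$
Nguyen et al. (2024) take $\nu=\sigma_n^2$, whereas the confidence bound they cite takes $\nu=1+2/T$. We leave $\nu$ free to cover both.

Following their indexing, $\gamma_t$ is the supremum of $\frac12\log\det(\mathbf I+\mathbf K_t/\nu)$ over lists of $t-1$ inputs, with repetitions allowed. The confidence bounds are $l_t\triangleq\mu_t-\beta_t^{1/2}\sigma_t$ and $u_t\triangleq\mu_t+\beta_t^{1/2}\sigma_t$.

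### 2.2 Query Selection in Meta-VBO

Fix $\lambda\in[0,1]$ and a finite $\eta\in[1,1/\lambda]$. Let $U_t\triangleq\max_{\mathbf x}\rho_{u_t}(\mathbf x)$ and $L_t\triangleq\max_{\mathbf x}\rho_{l_t}(\mathbf x)$. The V-set $\mathcal V_t$ consists of the inputs $\mathbf x$ satisfying the *overlapping condition* (OC) and the *uncertainty condition* (UC):
$$
\underbrace{U_t-\rho_{u_t}(\mathbf x)\le(1-\lambda)(U_t-L_t)}_{\text{OC}},\qquad
\underbrace{U_t-L_t\le\eta\,\big(\rho_{u_t}(\mathbf x)-\rho_{l_t}(\mathbf x)\big)}_{\text{UC}} .
$$
The algorithm picks any $\mathbf x_t\in\mathcal V_t$. For VaR, set $\alpha_t=\alpha$. For CVaR, let $\alpha_t$ maximize $v_{u_t}(\mathbf x_t;\alpha')-v_{l_t}(\mathbf x_t;\alpha')$ over $\alpha'\in(0,\alpha]$. Then $\mathbf z_t$ is any *lacing value*, meaning that
$$
l_t(q_t)\le v_{l_t}(\mathbf x_t;\alpha_t)\quad\text{and}\quad v_{u_t}(\mathbf x_t;\alpha_t)\le u_t(q_t). \tag{2}
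$$

These choices exist on finite domains. A maximizer of $\rho_{u_t}$ satisfies OC and UC. The quantiles take finitely many values, so $\alpha_t$ exists. Finally,
$$
P\big(l_t(\mathbf x_t,\mathbf Z)\le v_{l_t}(\mathbf x_t;\alpha_t)\big)\ \ge\ \alpha_t\ >\ P\big(u_t(\mathbf x_t,\mathbf Z)<v_{u_t}(\mathbf x_t;\alpha_t)\big),
$$
so some $\mathbf z$ lies in the first event but not the second, which is (2). The proof of the regret bound does not use finiteness. It applies to infinite domains whenever these choices can be made.

## 3 Our Proposed Proof of the Regret Bound

### 3.1 Orthogonalizing the Observations

Define the prediction error and the variance factor of observation $i$ by
$$
d_i\triangleq y_i-\mu_i(q_i),\qquad a_i\triangleq1+\sigma_i^2(q_i)/\nu .
$$
The centered observation $y_i-\mu_0$ is the inner product of the vector $(f-\mu_0,\ \boldsymbol\epsilon/\sqrt\nu)$ with the vector $(k(q_i,\cdot),\sqrt\nu\,\mathbf e_i)$. Gram–Schmidt turns the latter vectors into orthogonal ones with squared lengths $\nu a_i$, and turns the observations into the errors $d_i$. This yields the following deterministic lemma (proved in App. A).

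**Lemma 3.1.** *For all queries and noise values, all $t\ge1$ and all $q$,*
$$
\sum_{i<t}\log a_i=\log\det(\mathbf I+\mathbf K_t/\nu)\le2\gamma_t, \tag{3}
$$
$$
\big(f(q)-\mu_t(q)\big)^2\le\sigma_t^2(q)\left[B^2+\frac1\nu\sum_{i<t}\Big(\epsilon_i^2-\frac{d_i^2}{a_i}\Big)\right]. \tag{4}
$$

Since $a_i\ge1$, the identity in (3) also shows that $\gamma_t$ is nondecreasing.

### 3.2 Confidence Bound from a Likelihood Ratio

The summand in (4) compares two Gaussian descriptions of $y_i$: the true one, centered at $f(q_i)$, and the predicted one, centered at $\mu_i(q_i)$. The predictions are unlikely ever to attain a much higher likelihood than the truth. This is the only probabilistic step (proved in App. B).

**Lemma 3.2.** *Let $\delta\in(0,1)$ and suppose that*
$$
\beta_t\ge B^2+\frac{2\sigma_n^2}{\nu}\Big(\gamma_t+\log\frac1\delta\Big)\qquad\text{for all }t\ge1. \tag{5}
$$
*Then, with probability at least $1-\delta$, we have $l_t(q)\le f(q)\le u_t(q)$ for all $t$ and $q$.*

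### 3.3 Cumulative Regret

OC, UC and (2) bound each $r_t$ by a multiple of $\sigma_t(q_t)$, and (3) sums these bounds. The result is the main theorem (proved in App. C).

**Theorem 3.3.** *Let $(\beta_t)$ be nondecreasing and satisfy (5). For VaR or CVaR, consider any strategy that selects $\mathbf x_t\in\mathcal V_t$ and a lacing value $\mathbf z_t$. With probability at least $1-\delta$,*
$$
R_T\le\big(\eta(1-\lambda)+1\big)\sqrt{C\,T\beta_T\gamma_T}\quad\text{for all }T\ge2,
\qquad C\triangleq\frac{8\sigma_s^2}{\log(1+\sigma_s^2/\nu)},
$$
*and the same bound holds for $T=1$ with $\gamma_2$ in place of $\gamma_1$.*

*Remark 3.4 (Recovering the original theorem).* Take $\nu=\sigma_n^2$, and adopt the normalizations $\mu_0=0$ and $\sigma_s\le1$ of the results imported by Nguyen et al. (2024). As $C$ increases with $\sigma_s$, it is at most their constant $C_1=8/\log(1+\sigma_n^{-2})$. If the last factor $\gamma_T$ is read as the gain from $T$ observations, as in Nguyen et al. (2021b), the bound holds for all $T\ge1$ without exception. Their printed confidence parameter is
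$$
\beta_t=\Big(B+\sigma_n\sqrt{2(\gamma_t+1+\log(1/\delta))}\Big)^2. \tag{6}
$$
It satisfies (5) whenever $\nu\ge1$. This includes their posterior when $\sigma_n\ge1$, and the posterior of Chowdhury and Gopalan (2017) at every noise level. Replacing $\sigma_n$ by $\sigma_n/\sqrt\nu$ in (6), the scaling of Abbasi-Yadkori (2012), gives (5) in all cases.

The remaining case of the printed statement, with $\nu=\sigma_n^2<1$, is false in general (proved in App. D).

**Proposition 3.5.** *Let $\nu=\sigma_n^2$, $\mu_0=0$, $\sigma_s=1$, $\lambda=\eta=1$ and $\delta=10^{-4}$, and define $\beta_t$ by (6). For every sufficiently small $\sigma_n$, there are a two-point problem, a strategy following Sec. 2.2 and a horizon $T$ such that $R_T>\sqrt{C_1T\beta_T\gamma_{T+1}}$ with probability greater than $\delta$.*

App. D also shows that the two normalizations and the exception at $T=1$ cannot be dropped from the printed statement.

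*Remark 3.6 (Sublinearity).* On a domain with $m$ points, $\mathbf K_T$ has rank at most $m$ and trace at most $T\sigma_s^2$. Hence $\gamma_T\le\frac m2\log(1+T\sigma_s^2/\nu)$, and the valid choices of $\beta_t$ in Remark 3.4 give $R_T=O(\sqrt T\log T)$. For the squared exponential kernel on a bounded subset of $\mathbb R^D$, sublinearity follows from $\gamma_T=O((\log T)^{D+1})$ (Srinivas et al., 2010, Theorem 5).

## 4 Conclusion

We have proved the meta-VBO regret bound from Bessel's inequality, a Gram determinant and a likelihood ratio. The same orthogonal vectors explain why the confidence intervals are valid and why their widths have a small sum. The argument also shows that the noise enters the confidence parameter through $\sigma_n^2/\nu$, which corrects the original statement for small noise.

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.
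- S. Cakmak, R. Astudillo, P. Frazier, and E. Zhou. Bayesian optimization of risk measures. *NeurIPS*, 2020.
- S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.
- N. Emmenegger, M. Mutný, and A. Krause. Likelihood ratio confidence sets for sequential decision making. *NeurIPS*, 2023.
- H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. *AISTATS*, 2025. arXiv:2403.12732.
- M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*, 1959.
- T. Kailath. An innovations approach to least-squares estimation, Part I. *IEEE Trans. Automatic Control*, 1968.
- M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and reproducing kernel Hilbert spaces: Connections and equivalences. arXiv:2506.17366, 2025.
- A. Lahr, J. Köhler, A. Scampicchio, and M. N. Zeilinger. Optimal kernel regression bounds under energy-bounded noise. arXiv:2505.22235, 2025.
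- D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
- W. Neiswanger and A. Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. *ALT*, 2021.
- Q. P. Nguyen, Z. Dai, B. K. H. Low, and P. Jaillet. Optimizing conditional value-at-risk of black-box functions. *NeurIPS*, 2021a.
- Q. P. Nguyen, Z. Dai, B. K. H. Low, and P. Jaillet. Value-at-risk optimization with Gaussian processes. *ICML*, 2021b.
- Q. P. Nguyen, B. K. H. Low, and P. Jaillet. Meta-VBO: Utilizing prior tasks in optimizing risk measures with Gaussian processes. *ICLR*, 2024.
- H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
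- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.

## A Proof of Lemma 3.1

Fix $t$. In $\mathcal H_k\oplus\mathbb R^{t-1}$, with $\mathbf e_i$ the standard basis of $\mathbb R^{t-1}$, define
$$
F\triangleq\big(f-\mu_0,\ (\epsilon_i/\sqrt\nu)_{i<t}\big),\qquad
\phi_q\triangleq(k(q,\cdot),0),\qquad
w_i\triangleq\phi_{q_i}+(0,\sqrt\nu\,\mathbf e_i).
$$
Then $\langle F,\phi_q\rangle=f(q)-\mu_0$ and $\langle F,w_i\rangle=y_i-\mu_0$.

For $j\le t$, the vectors $(w_i)_{i<j}$ have Gram matrix $\mathbf K_j+\nu\mathbf I$, and their inner products with $\phi_q$ form $\mathbf k_j(q)$. The projection of $\phi_q$ onto their span therefore has coefficients $(\mathbf K_j+\nu\mathbf I)^{-1}\mathbf k_j(q)$. Let $h_j(q)$ be $\phi_q$ minus this projection. By (1),
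$$
\langle F,h_j(q)\rangle=f(q)-\mu_j(q),\qquad\|h_j(q)\|^2=\sigma_j^2(q). \tag{7}
$$

Apply Gram–Schmidt, without normalizing, to $w_1,\dots,w_{t-1}$. Since $(0,\mathbf e_i)$ is orthogonal to $\phi_{q_i},w_1,\dots,w_{i-1}$, the resulting vectors are $g_i=h_i(q_i)+(0,\sqrt\nu\,\mathbf e_i)$, and
$$
\|g_i\|^2=\nu a_i,\qquad\langle F,g_i\rangle=d_i .
$$
Gram–Schmidt preserves the Gram determinant, so $\det(\mathbf K_t+\nu\mathbf I)=\prod_{i<t}\nu a_i$. This gives (3).

The vectors $g_1,\dots,g_{t-1},h_t(q)$ are mutually orthogonal. If $h_t(q)=0$, both sides of (4) vanish. Otherwise, Bessel's inequality reads
$$
\frac{(f(q)-\mu_t(q))^2}{\sigma_t^2(q)}+\sum_{i<t}\frac{d_i^2}{\nu a_i}\ \le\ \|F\|^2\ \le\ B^2+\sum_{i<t}\frac{\epsilon_i^2}{\nu},
$$
which is (4). $\square$

## B Proof of Lemma 3.2

Writing $\mathcal N(y;\cdot,\cdot)$ for the Gaussian density, let
$$
M_t\triangleq\prod_{i<t}\frac{\mathcal N(y_i;\,\mu_i(q_i),\,\sigma_n^2a_i)}{\mathcal N(y_i;\,f(q_i),\,\sigma_n^2)}
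=\prod_{i<t}a_i^{-1/2}\exp\Big(\frac{\epsilon_i^2-d_i^2/a_i}{2\sigma_n^2}\Big).
$$
Given $\mathcal F_i$, the $i$-th denominator is the density of $y_i$ and the numerator is another probability density. Their ratio has conditional mean 1, so $(M_t)$ is a nonnegative martingale with $M_1=1$.

Let $\tau$ be the first $t$ with $M_t>1/\delta$. Then $1=\mathbb E M_{\min(\tau,t)}\ge P(\tau\le t)/\delta$ for every $t$, so $P(\tau<\infty)\le\delta$ (Ville, 1939). When $\tau=\infty$, (3) gives, for all $t$,
$$
\sum_{i<t}\Big(\epsilon_i^2-\frac{d_i^2}{a_i}\Big)=2\sigma_n^2\Big(\log M_t+\frac12\sum_{i<t}\log a_i\Big)\le2\sigma_n^2\Big(\log\frac1\delta+\gamma_t\Big).
$$
By (5), the bracket in (4) is then at most $\beta_t$. $\square$

## C Proof of Theorem 3.3

Work on the event of Lemma 3.2. Put $\kappa\triangleq\eta(1-\lambda)+1$ and $W_t\triangleq\rho_{u_t}(\mathbf x_t)-\rho_{l_t}(\mathbf x_t)$. We have
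$$
W_t\le v_{u_t}(\mathbf x_t;\alpha_t)-v_{l_t}(\mathbf x_t;\alpha_t)\le u_t(q_t)-l_t(q_t).
$$
The first step is an equality for VaR and bounds an average by a maximum for CVaR. The second is (2). Monotonicity of $\rho$, OC, UC and this estimate give, in that order,
$$
r_t\le U_t-\rho_{l_t}(\mathbf x_t)\le(1-\lambda)(U_t-L_t)+W_t\le\kappa W_t\le2\kappa\beta_t^{1/2}\sigma_t(q_t). \tag{8}
$$
This settles $T=1$, because $\sigma_1(q_1)=\sigma_s$ and $C\gamma_2=4\sigma_s^2$.

Let $T\ge2$. Since $\gamma_T$ counts only $T-1$ observations, we bound the first and last iterations together. As $k\ge0$,
$$
r_t\le\sup f-\inf f\le B\sup_{q,q'}\|k(q,\cdot)-k(q',\cdot)\|_k\le\sqrt2\,B\sigma_s .
$$
Thus $r_1^2+r_T^2\le4B^2\sigma_s^2\le4\kappa^2\beta_T\sigma_1^2(q_1)$. For $1<t<T$ we use (8) and $\beta_t\le\beta_T$.

Concavity of $\omega\mapsto\log(1+\omega/\nu)$ on $[0,\sigma_s^2]$ gives $\sigma_t^2(q_t)\le\frac C8\log a_t$. By Cauchy–Schwarz and (3),
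$$
\frac{R_T^2}{T}\le\sum_{t\le T}r_t^2\le4\kappa^2\beta_T\sum_{t<T}\sigma_t^2(q_t)\le\frac{C\kappa^2\beta_T}{2}\sum_{t<T}\log a_t\le C\kappa^2\beta_T\gamma_T .\qquad\square
$$

## D Proof of Proposition 3.5

This appendix is not needed for Theorem 3.3. Let $\mathcal X=\{1,2\}$ and let $\mathcal Z$ be a single point, which we omit from the notation. Then $\rho_g=g$. Choose the lengthscale so that $k(1,2)=\sigma_s^2/2$. With $\lambda=\eta=1$, the V-set consists of the maximizers of $u_t$, and either point may be queried first.

### D.1 The Confidence Parameter

Write $\sigma=\sigma_n$ and let $\sigma\to0$. Take $f=\sigma k(1,\cdot)$, $B=\sigma$, $T=\lceil1/\sigma\rceil$ and $x_1=1$. Consider the event
$$
-4\sigma\le\epsilon_1\le-3\sigma,\qquad|\epsilon_2+\dots+\epsilon_{m+1}|\le2m\sigma\quad\text{for all }m\ge1 .
$$
By independence and the Gaussian tail bound, its probability is at least $10^{-3}(1-\sum_{m\ge1}2e^{-2m})>\delta$. We work on this event.

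The rank and trace bound of Remark 3.6 gives
$$
\tfrac12\log(1+\sigma^{-2})=\gamma_2\le\gamma_{T+1}\le\log\big(1+(T+1)\sigma^{-2}\big).
$$
Hence $\beta_t^{1/2}=\Theta(\sigma\sqrt{\log(1/\sigma)})$, uniformly for $2\le t\le T$. By (7), every previously queried point has $\sigma_t(q_i)\le\|\phi_{q_i}-w_i\|=\sigma$.

At $t=2$, both posterior means are $O(\sigma)$, while $\sigma_2(1)\le\sigma$ and $\sigma_2(2)\ge\sqrt3/2$. So $x_2=2$ for small $\sigma$.

Now let $3\le t\le T$ and suppose $x_2=\dots=x_{t-1}=2$. The sample means at the two points satisfy $\bar y_1\in[-3\sigma,-2\sigma]$ and $\bar y_2\in[-3\sigma/2,5\sigma/2]$. Let $\mathbf K$ be the fixed, invertible kernel matrix of the two points, and let $\mathbf N=\operatorname{diag}(1,t-2)$. The vector of posterior means is
$$
\mathbf K(\mathbf K+\sigma^2\mathbf N^{-1})^{-1}\bar{\mathbf y}=\bar{\mathbf y}+O(\sigma^3).
$$
Therefore $u_t(j)=\bar y_j+o(\sigma)$ for $j=1,2$, uniformly in $t$. Since $\bar y_2-\bar y_1\ge\sigma/2$, we get $x_t=2$.

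By induction, $R_T=(T-1)\sigma/2\to1/2$. On the other hand, $C_1\gamma_{T+1}=O(1)$, so
$$
C_1T\beta_T\gamma_{T+1}=O(\sigma\log(1/\sigma))\to0 .\qquad\square
$$

### D.2 The Other Conventions

Use the same domain with $\nu=\sigma_n=B=1$, $f=k(1,\cdot)/\sigma_s$, $x_1=2$ and $\beta_t$ from (6).

- **The first iteration.** Here $R_1=\sigma_s/2>0$, whereas $\gamma_1=0$.
- **The signal variance.** With $\mu_0=0$ and $\sigma_s\to\infty$, we have $R_2\ge\sigma_s/2$, whereas $\sqrt{2C_1\beta_2\gamma_3}=O(\log\sigma_s)$. So $C_1$ cannot replace $C$ for unrestricted $\sigma_s$.
- **The prior mean.** Let $\sigma_s=1$. After $m$ queries at point 2 alone, the posterior mean there exceeds that at point 1 by $\frac{m}{2(m+1)}(\bar y_2-\mu_0)$. The confidence widths do not depend on $\mu_0$. For any fixed $T$, the probability that $R_T=T/2$ therefore tends to 1 as $\mu_0\to-\infty$. The printed bound is $O(\sqrt T\log T)$ regardless of $\mu_0$, so assuming only $\|f\|_k\le B$ is insufficient.
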